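\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S^1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\pa}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{One intensity image under unknown nondegenerate illumination determines the far field of a lossless reciprocal scatterer in the plane}
\author{Claude}
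\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inverse scattering of biharmonic and acoustic waves in the plane at one frequency. The data are a single intensity image, that is, the mean square modulus of the total field on an open set outside the scatterer. The illumination is an unknown random solution of the Helmholtz equation with finite variance and injective covariance. We prove that the image determines the phased far-field pattern of any lossless reciprocal scatterer, for all incident and observation directions. It therefore determines a bounded real refractive index in the acoustic case. We show that it also determines a smooth obstacle in a plate and which of six boundary conditions holds. For incoherent plane waves from infinitely many directions, the angular distribution is determined too, except at non-scattering directions. In the abstract class of scatterers that we use, the main theorem is false in three dimensions.

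\vspace{.2in}\noindent{\bf Keywords}: biharmonic wave equation, phase retrieval, passive imaging, phaseless data, uniqueness.
\end{abstract}

\section{Introduction}

Flexural vibrations of a thin plate obey the two-dimensional biharmonic wave equation. The amplitude of such a vibration is much easier to record than its phase. If the plate is driven by ambient noise, the excitation is also neither known nor coherent. The simplest observable is then the mean square amplitude at each point. This paper asks what one such image, at one frequency, says about a scatterer.

The direct obstacle problem for biharmonic waves is treated in \cite{BH,WY}, and uniqueness theorems for the inverse problem are given in \cite{DL,WY}. Our starting point is the work of Cheng and Xu \cite{CX}, which builds on Novikov's phase retrieval formulas \cite{N15}. They prove that, for a known incident plane wave with direction $d$, the modulus $|u(\cdot,d)|$ on an open set determines the total field $u(\cdot,d)$. They deduce that the images for all $d$ determine the obstacle and its boundary condition. For the planar Helmholtz equation, phase retrieval from data on a line is established in \cite{NN}. These results use a known coherent wave as a reference. One such wave does not in general determine an obstacle, by the recent counterexample to Schiffer's problem in \cite{WY2}.

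Unknown random excitation is the subject of passive imaging, where the usual data are correlations between pairs of points. Local uniqueness of a potential from the imaginary part of the Green function is proved in \cite{AHN}, and a global result is given in \cite{N24}. Hohage and Liu \cite{HL} show that correlations on a closed surface determine a sound-soft obstacle when the sources have an unknown positive definite covariance. Potentials are recovered from covariances on two surfaces in \cite{MH}, and obstacle imaging from second moments is analyzed in \cite{ZZ}. An intensity image is only the diagonal of the correlation kernel, and it is known in optics that fields with different coherence can have the same intensity everywhere \cite{GSG}. Diagonal data are used by Liu \cite{Liu}, who recovers a planar Dirichlet cavity from the regular part of its Green function on the diagonal. That proof locates the boundary as the set where the data blow up. We know of no earlier theorem that recovers a general scatterer from one intensity image.

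In this paper we prove three results, all in two dimensions and at a fixed wave number.

First, one intensity image on an open set determines the whole far-field pattern $u_H^\infty(\hat x,d)$ of a lossless reciprocal scatterer (Theorem \ref{main}). The illumination is unknown and may have any state of coherence. We assume that it solves the Helmholtz equation in a disk around the scatterer, has finite variance, and is \emph{complete}, meaning that its covariance is injective. Thus a real function of two variables determines a complex function of two variables, although the covariance is an additional unknown.

Second, under the same assumptions on the illumination, the image determines a smooth plate obstacle and its boundary condition among the six considered in \cite{CX} (Theorem \ref{obst}). For smooth planar obstacles this replaces the family of images in \cite[Theorem 3.4]{CX} by a single average of them with unknown weights. For acoustic waves the image determines any bounded real refractive index (Theorem \ref{med}), without smallness assumptions.

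Third, we give formulas for the phased fields in terms of two matrices that the image determines (Theorem \ref{formula}). For incoherent plane waves from infinitely many directions we also recover the angular distribution, except at non-scattering directions. If that distribution is known, the far-field pattern is determined even for absorbing reciprocal scatterers (Theorem \ref{incoh}).

The proof has two parts. Continuing the image around the origin in the complex radial variable, we use the logarithms in the Bessel functions to extract two blocks of the correlation kernel. These do not determine the kernel. However, reciprocity and energy conservation give a Lyapunov equation for the missing part, and this equation has only one solution. We do not treat evanescent incident fields, and we prove no stability estimate.

Section \ref{s2} contains the setting and the analysis of kernels that vanish on the diagonal. The uniqueness theorems and examples showing their limits are in Section \ref{s3}. Section \ref{s4} gives the formulas, and Section \ref{s5} concludes.

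\section{Problem Formulation and Preliminaries}\label{s2}

Fix $k>0$ and $0<R_0<R$. Let $B_R\subset\R^2$ be the open disk of radius $R$, and put
\[
A=\{R_0<|x|<R\},\qquad \cE=\{f\in L^2(B_R):\Delta f+k^2f=0\}.
\]
The functions $J_a(kr)e^{ia\theta}$, $a\in\Z$, form an orthogonal basis of $\cE$, so plane waves span a dense subspace. For solutions $\phi,\phi'$ of the Helmholtz equation in $A$, the bilinear form
\[
W(\phi,\phi')=\int_{|x|=r}(\phi\,\pa_r\phi'-\phi'\,\pa_r\phi)\,ds
\]
does not depend on $r\in(R_0,R)$.

\begin{definition}\label{scat}
A \emph{scatterer} is a pair of linear maps $T_H,T_M$ on $\cE$ with the following properties. The function $u_H=T_Hf$ is a radiating solution of $\Delta u_H+k^2u_H=0$ in $|x|>R_0$. The function $u_M=T_Mf$ solves $\Delta u_M-k^2u_M=0$ there and tends to zero at infinity. Both maps are continuous for locally uniform convergence in $|x|>R_0$. We write
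\[
v=f+u_H,\qquad w=u_M,\qquad u=v+w,
\]
so that the total field $u$ solves $\Delta^2u-k^4u=0$ in $A$. The scatterer is \emph{reciprocal} if $W(v,v')=0$ for the fields $v,v'$ of any $f,f'\in\cE$. It is \emph{lossless} if it is reciprocal and also $W(v,\ov{v'})=0$.
\end{definition}

For $f=e^{ikx\cdot d}$, $d\in\Sp$, we write $u(x,d)$ and $u_H(x,d)$ for the fields, and
\[
u_H(x,d)=|x|^{-1/2}e^{ik|x|}\{u_H^\infty(\hat x,d)+O(|x|^{-1})\},\qquad \hat x=x/|x|.
\]
The far-field pattern $u_H^\infty$ is real analytic on $\Sp\times\Sp$, and knowing it is equivalent to knowing $T_H$. Reciprocity gives $u_H^\infty(\hat x,d)=u_H^\infty(-d,-\hat x)$; see \cite{CK}.

\medskip\noindent\textbf{Obstacles.}
Let $D\ne\emptyset$ be open with $C^\infty$ boundary, connected exterior and $\ov D\subset B_{R_0}$. The six boundary conditions $\mathscr B$ of \cite{CX} require two of the four traces $u,\pa_\nu u,\Delta u,\pa_\nu\Delta u$ to vanish on $\pa D$. Since $\Delta u=k^2(w-v)$, they read
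\begin{equation}\label{bc}
v=w=0,\quad\text{or}\quad \pa_\nu v=\pa_\nu w=0,\quad\text{or}\quad (w,\pa_\nu w)=(\epsilon v,\epsilon'\pa_\nu v)\ \text{ with }\epsilon,\epsilon'\in\{\pm1\}.
\end{equation}
These problems are well posed; see \cite{BH,WY} and \cite[Remark 2.1]{CX}. By elliptic regularity, $u_H$ and $u_M$ are smooth up to $\pa D$. In $C^1$ on bounded subsets of $\R^2\setminus D$, they depend continuously on the restriction of $f$ to any neighborhood of $\ov D$, taken with the supremum norm. Two decaying solutions $w,w'$ satisfy $\int_{\pa D}(w\pa_\nu w'-w'\pa_\nu w)\,ds=0$. Since the conditions \eqref{bc} are real, all six define lossless scatterers.

\medskip\noindent\textbf{Other examples.}
On a circle in $A$, the Green form of $\Delta^2$ applied to $u,u'$ equals $-2k^2W(v,v')$. Hence every well-posed, real, self-adjoint perturbation of the plate inside $B_{R_0}$ is lossless. This includes holes with free edges and variable density or rigidity. Acoustic scatterers are those with $T_M=0$. A medium $\Delta u+k^2nu=0$ with $n\in L^\infty$, $\operatorname{Im}n\ge0$ and $n=1$ outside $B_{R_0}$ is reciprocal, and it is lossless if $n$ is real.

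\begin{definition}
An \emph{illumination} is a countable family $(f_l)$ in $\cE$ with $\sum_l\|f_l\|^2_{L^2(B_R)}<\infty$. It is \emph{complete} if the $f_l$ span a dense subspace of $\cE$. If $u_l$ is the total field of $f_l$, the \emph{intensity} is
\[
\cI(x)=\sum_l|u_l(x)|^2,\qquad x\in A.
\]
\end{definition}

This is the coherent-mode description of a random field \cite{Wolf}. A random $f\in\cE$ with $\mathbb E\|f\|^2<\infty$ has a Karhunen--Lo\`eve expansion $f=\sum\zeta_lf_l$ with orthonormal random variables $\zeta_l$, and then $\cI=\mathbb E|u|^2$. Completeness means that the operator $g\mapsto\mathbb E[(g,f)f]$ on $\cE$ is injective.

The basic example is an incoherent superposition of plane waves, for which
\begin{equation}\label{mu}
\cI(x)=\int_{\Sp}|u(x,d)|^2\,d\mu(d)
\end{equation}
with a finite positive measure $\mu$. Here $f_l=\int e^{ikx\cdot d}\chi_l(d)\,d\mu(d)$ for an orthonormal basis $(\chi_l)$ of $L^2(\mu)$. This illumination is complete whenever $\operatorname{supp}\mu$ is infinite. Indeed, if $g\in\cE$ is orthogonal to all $f_l$, then the analytic function $d\mapsto\int_{B_R}e^{ikx\cdot d}\ov g\,dx$ vanishes on $\operatorname{supp}\mu$, hence everywhere.

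\medskip\noindent\textbf{Expansions.}
After a dilation we may assume $k=1$, and we do so in all proofs and expansions. Let $e_0=(2\pi)^{-1/2}$, and let $e_j=\pi^{-1/2}\cos j\theta$ and $e_{-j}=\pi^{-1/2}\sin j\theta$ for $j\ge1$. If $\phi=\sum_j(a_jJ_{|j|}+b_jY_{|j|})e_j$ and $\phi'$ has coefficients $a_j',b_j'$, then
\begin{equation}\label{W}
W(\phi,\phi')=\frac2\pi\sum_{j\in\Z}(a_jb_j'-b_ja_j').
\end{equation}
Radiating solutions are those with $b_j=ia_j$, so $W$ vanishes on any two of them.

\begin{lemma}\label{max}
Let the scatterer be reciprocal, let $f\in\cE$, and let $\rho$ be a radiating solution in $|x|>R_0$. If $W(f+\rho,g+T_Hg)=0$ for all $g\in\cE$, then $\rho=T_Hf$.
\end{lemma}

\begin{proof}
Subtract $W(f+T_Hf,g+T_Hg)=0$. Since $\rho-T_Hf$ and $T_Hg$ are radiating, we get $W(\rho-T_Hf,g)=0$. Now take $g=J_{|j|}e_j$ in \eqref{W}.
\end{proof}

Let $\cH$ be the space of complex square-summable sequences, regarded as a real Hilbert space with $\ip hg=\operatorname{Re}\sum h_l\ov{g_l}$. For an illumination, $\bv=(v_l)$, $\bw=(w_l)$ and $\bu=\bv+\bw$ are $\cH$-valued solutions in $A$. In particular they are real analytic, and so is $\cI=\|\bu\|^2$. We expand
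\begin{equation}\label{exp}
\bv=\sum_{j\in\Z}\big(\alpha_jJ_{|j|}(r)+\beta_jY_{|j|}(r)\big)e_j(\theta),\qquad
\bw=\sum_{j\in\Z}\gamma_jK_{|j|}(r)e_j(\theta),
\end{equation}
with $\alpha_j,\beta_j,\gamma_j\in\cH$. For $R_0<s<t<R$ put
\[
\omega^J_j=|j|!\,(2/t)^{|j|},\qquad \omega_j^Y=\omega_j^K=(s/2)^{|j|}/|j|!.
\]
Then, with $C$ depending on $s$ and $t$,
\begin{equation}\label{bd}
\|\alpha_j\|\le C\omega_j^J,\qquad \|\beta_j\|+\|\gamma_j\|\le C\omega_j^Y.
\end{equation}
To see this, note that the Fourier coefficients $\bv_j(r)$, $\bv_j'(r)$ and $\bw_j(r)$ are bounded in $j$ for each $r$. Use
\[
\alpha_j=\frac{\pi r}2(\bv_jY_{|j|}'-\bv_j'Y_{|j|}),\qquad \beta_j=\frac{\pi r}2(\bv_j'J_{|j|}-\bv_jJ_{|j|}'),\qquad \gamma_j=\bw_j/K_{|j|},
\]
with $r\in(t,R)$ in the first formula and $r\in(R_0,s)$ in the others, together with the large-order asymptotics of the Bessel functions.

For $h\in\cH$ let $v[h]=\ip{\bv}{h}$. This is the real part of the field $v$ generated by $\sum\ov{h_l}f_l\in\cE$. We have $v[h]=f[h]+\rho[h]$, where
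\begin{equation}\label{fh}
f[h]=\sum_j\big(\ip{\alpha_j}h+i\ip{\beta_j}h\big)J_{|j|}e_j,\qquad
\rho[h]=-i\sum_j\ip{\beta_j}hH^{(1)}_{|j|}e_j .
\end{equation}
The map $h\mapsto f[h]$ is bounded from $\cH$ to $\cE$, by \eqref{bd} on smaller disks and by $f[h]=v[h]-\rho[h]$ near $\pa B_R$. If $h$ is the $l$-th unit vector, then $v_l=v[h]+iv[ih]$ and $f_l=f[h]+if[ih]$. For a lossless scatterer, Definition \ref{scat} and Lemma \ref{max} give
\begin{equation}\label{iso}
W(v[h],v[h'])=0,\qquad T_Hf[h]=\rho[h]\qquad(h,h'\in\cH).
\end{equation}

\medskip\noindent\textbf{Kernels vanishing on the diagonal.}
The Bessel function identities used below can be found in \cite{Wat}.

\begin{lemma}\label{indep}
Let $(p_a),(q_a),(s_a)$, $a\ge0$, be summable sequences. If
\[
\sum_{a\ge0}\big(p_aJ_a(z)^2+q_aJ_a(z)I_a(z)+s_aI_a(z)^2\big)=0
\]
on a nonempty open subset of $\C$, then all three sequences vanish.
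\end{lemma}

\begin{proof}
The sum is entire, so it vanishes identically. Neumann's addition theorem gives
\[
J_a(z)J_a(\zeta)=\frac1\pi\int_0^\pi J_0\Big(\sqrt{z^2+\zeta^2-2z\zeta\cos\varphi}\Big)\cos a\varphi\,d\varphi\qquad(z,\zeta\in\C).
\]
Apply it to the pairs $(z,z)$, $(z,iz)$ and $(iz,iz)$, using $I_a(z)=i^{-a}J_a(iz)$. We obtain $\int J_0(z\sqrt\lambda)\,dm(\lambda)=0$ for all $z$, where $m=m_1+m_2+m_3$. Here $m_1,m_2,m_3$ are the images of the measures
\[
\sum p_a\cos a\varphi\,d\varphi,\qquad \sum i^{-a}q_a\cos a\varphi\,d\varphi,\qquad \sum(-1)^as_a\cos a\varphi\,d\varphi
\]
on $[0,\pi]$ under the injective maps $\lambda=2-2\cos\varphi$, $\lambda=-2i\cos\varphi$ and $\lambda=2\cos\varphi-2$, respectively.

Expanding in $z$ shows that $m$ annihilates all polynomials in $\lambda$. It is supported on the cross $[-4,4]\cup[-2i,2i]$, which has empty interior and connected complement. By Mergelyan's theorem \cite[Theorem 20.5]{Rud}, polynomials are dense in the continuous functions on such a compact set, so $m=0$. The $m_j$ have no atoms and lie on segments that meet only at $0$. Hence each $m_j$ vanishes, and so do the three cosine series.
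\end{proof}

For $a\in\Z$ put
\[
\psi_a^J=J_a(r)e^{ia\theta},\qquad\psi_a^Y=Y_a(r)e^{ia\theta},\qquad\psi_a^K=(-1)^aK_a(r)e^{ia\theta}.
\]
With $\pa_-=\pa_1-i\pa_2$, the recurrence relations give $\pa_-\psi_a^Z=\psi^Z_{a-1}$ for all three types $Z$. We call
\begin{equation}\label{ker}
E(x,y)=\sum_{Z,Z'\in\{J,Y,K\}}\ \sum_{a,b\in\Z}c^{ZZ'}_{ab}\psi_a^Z(x)\psi_b^{Z'}(y)
\end{equation}
an \emph{admissible kernel} if $c^{ZZ'}_{ab}=c^{Z'Z}_{ba}$ and $|c_{ab}^{ZZ'}|\le C_{s,t}\,\omega_a^Z\omega_b^{Z'}$ for all $R_0<s<t<R$. The series then converges locally uniformly in $A\times A$, with all derivatives. By \eqref{bd}, the kernel $\ip{\bu(x)}{\bu(y)}$ is admissible. Let $E_{HM}$ be the part of \eqref{ker} with $Z\in\{J,Y\}$ and $Z'=K$. For fixed $n$, the bounds imply
\begin{equation}\label{line}
|c^{ZZ'}_{a,n-a}|\le C(1+|a|)^{|n|}(s/t)^{|a|}\qquad\text{unless }Z=Z'=J.
\end{equation}

\begin{lemma}\label{diag}
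Let $E$ be admissible with $E(x,x)=0$ for all $x\in A$. Then:
\begin{itemize}
\item[(a)] $c^{YY}_{ab}=c^{KK}_{ab}=c^{JY}_{ab}+c^{YJ}_{ab}=0$ for all $a,b$;
\item[(b)] for each $n\in\Z$, the sequence $(-1)^ac^{JJ}_{a,n-a}$ is a polynomial in $a$;
\item[(c)] $E_{HM}(x,x)=0$ for all $x\in A$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: The angular mean.}
Average $E(x,x)=0$ over $\theta$ and collect the index pairs $(a,-a)$ and $(-a,a)$. For $R_0<r<R$ we get
\begin{equation}\label{mean}
\sum_{a\ge0}\big(m_a^{JJ}J_a^2+m_a^{JY}J_aY_a+m_a^{YY}Y_a^2+m_a^{JK}J_aK_a+m_a^{YK}Y_aK_a+m_a^{KK}K_a^2\big)=0 .
\end{equation}
By the symmetry of the coefficients, $m_a^{ZZ}$ is a nonzero multiple of $c^{ZZ}_{a,-a}=c^{ZZ}_{-a,a}$. Likewise $m_a^{JY}$ is a nonzero multiple of $c^{JY}_{a,-a}+c^{YJ}_{a,-a}$, which is even in $a$. The $JK$ and $YK$ terms add up to twice the angular mean of $E_{HM}(x,x)$. By \eqref{line}, all the sequences other than $m^{JJ}$ are summable.

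Write
\[
Y_a(z)=\tfrac2\pi J_a(z)\log z+\widetilde Y_a(z),\qquad K_a(z)=(-1)^{a+1}I_a(z)\log z+\widetilde K_a(z),
\]
where $\widetilde Y_a$ and $\widetilde K_a$ are single valued and holomorphic in $\C\setminus\{0\}$. The series expansions at $0$ give, uniformly in $a\ge0$ and locally uniformly in $z\neq0$,
\begin{equation}\label{cb}
|J_a|+|I_a|\le C\frac{(|z|/2)^a}{a!},\qquad|\widetilde Y_a|+|\widetilde K_a|\le Ca!\,(2/|z|)^a .
\end{equation}
Choosing $s<|z|<t$, we see that \eqref{mean} has the form $F_2\log^2z+F_1\log z+F_0=0$, with $F_0,F_1,F_2$ holomorphic and single valued in $R_0<|z|<R$. Continuation around the origin replaces $\log z$ by $\log z+2\pi iN$ for any integer $N$. Hence $F_2=F_1=F_0=0$. Now
\[
F_2=\sum_{a\ge0}\Big(\frac4{\pi^2}m_a^{YY}J_a^2+\frac2\pi(-1)^{a+1}m_a^{YK}J_aI_a+m_a^{KK}I_a^2\Big),
\]
so Lemma \ref{indep} gives $m^{YY}=m^{YK}=m^{KK}=0$. Then
\[
F_1=\sum_{a\ge0}\Big(\frac2\pi m_a^{JY}J_a^2+(-1)^{a+1}m_a^{JK}J_aI_a\Big),
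\]
and the same lemma gives $m^{JY}=m^{JK}=0$. What remains is $\sum m_a^{JJ}J_a^2=0$. This series converges locally uniformly in $|z|<R$, and $J_a^2$ vanishes at $0$ to order exactly $2a$. Hence $m^{JJ}=0$.

\textbf{Step 2: Proof of (a) and (b).}
Let $L=\pa_{-,x}+\pa_{-,y}$. In each block, $LE$ has the coefficients $c_{a+1,b}+c_{a,b+1}$. It is admissible, since the extra factors $1+|a|$ and $1+|b|$ are absorbed by changing $s$ and $t$. Also $(LE)(x,x)=\pa_-[E(x,x)]=0$. Thus Step 1 applies to $L^nE$ for every $n\ge0$.

Let $q_a$ denote the entry at $(a,n-a)$ of any one of $c^{JJ}$, $c^{YY}$, $c^{KK}$, $c^{JY}+c^{YJ}$. The corresponding entry of $L^nE$ at $(a,-a)$ is $\sum_{j=0}^n\binom njq_{a+j}$, and it vanishes for all $a\in\Z$ by Step 1. Therefore $(-1)^aq_a$ is a polynomial in $a$. In the last three cases $q_a\to0$ by \eqref{line}, so $q=0$. The reflection $\theta\mapsto-\theta$ preserves admissibility and gives the same conclusions for $n<0$.

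\textbf{Step 3: Proof of (c).}
Write $E_{HM}(x,x)=\sum_ng_n(r)e^{in\theta}$. By reflection it suffices to consider $n\ge0$. Step 1 for $L^nE$ shows that $\pa_-^n(g_ne^{in\theta})=0$. This is an Euler equation, whose solutions are the linear combinations of $r^{-n},r^{-n+2},\dots,r^{n-2}$ (only $0$ if $n=0$). On the other hand,
\[
g_n(r)=\sum_a(-1)^{n-a}\big(c^{JK}_{a,n-a}J_a(r)+c^{YK}_{a,n-a}Y_a(r)\big)K_{n-a}(r),
\]
and by \eqref{cb} this series defines an analytic function on all of $(R_0,\infty)$. It suffices to show that it decays exponentially.

We have $K_b(r)\le e^{r'-r}K_b(r')$ for $r\ge r'$, and $|Y_a(r)|\le|H_a^{(1)}(r')|$ for $r\ge r'$ because $|H_a^{(1)}|$ decreases. With a fixed $r'\in(s,R)$, the $YK$ terms are therefore $O(e^{-r})$ in total. For the $JK$ terms take $r'=\lambda r$ with $s/t<\lambda<1$. Use $|J_a(r)|\le(r/2)^{|a|}/|a|!$ and $K_b(r')\le|b|!\,(2/r')^{|b|}$ for $r'\ge1$. For large $r$ this gives
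\[
|J_a(r)K_{n-a}(r)|\le Cr^ne^{-(1-\lambda)r}(1+|a|)^n\lambda^{-|a|},
\]
which is summable against \eqref{line}. Hence $g_n$ decays exponentially, and $g_n=0$.
\end{proof}

We now apply this to intensities. With the coefficients in \eqref{exp}, define the real matrices
\[
P_{ij}=\ip{\beta_i}{\beta_j},\qquad Z_{ij}=\ip{\beta_i}{\alpha_j},\qquad Q=Z+Z^\top\qquad(i,j\in\Z).
\]
From now on the letter $Z$ without further explanation denotes this matrix. By \eqref{bd}, $P$ is a compact nonnegative operator on $\ell^2(\Z;\R)$. When two configurations are compared, superscripts $(1)$ and $(2)$ distinguish them.

\begin{lemma}\label{data}
Consider any two scatterers with any two illuminations. If $\cI^{(1)}=\cI^{(2)}$ on a nonempty open set $\Omega\subset A$, then $P^{(1)}=P^{(2)}$ and $Q^{(1)}=Q^{(2)}$. Moreover, each of the functions $\|\bv\|^2$, $\|\bw\|^2$ and $\ip\bv\bw$ is the same in $A$ for the two configurations.
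\end{lemma}

\begin{proof}
By analyticity, the admissible kernel
\begin{equation}\label{E}
E(x,y)=\ip{\bu^{(1)}(x)}{\bu^{(1)}(y)}-\ip{\bu^{(2)}(x)}{\bu^{(2)}(y)}
\end{equation}
vanishes on the diagonal of $A\times A$. The matrix that converts $(J_{|j|}e_j)$ into $(\psi_a^J)$ also converts $(Y_{|j|}e_j)$ into $(\psi^Y_a)$. Hence Lemma \ref{diag}(a) gives the equality of $P$, $Q$ and $\|\bw\|^2$. Part (c) gives that of $\ip\bv\bw$. Finally, $\|\bv\|^2=\cI-2\ip\bv\bw-\|\bw\|^2$.
\end{proof}

\section{Uniqueness from a single intensity image}\label{s3}

Lemma \ref{data} gives only the symmetric part of $Z$. The proof of the main theorem recovers the rest from losslessness.

\begin{theorem}\label{main}
Consider two lossless scatterers in the plane, each with its own complete illumination. If
\[
\cI^{(1)}(x)=\cI^{(2)}(x)\qquad\text{for all $x$ in a nonempty open set }\Omega\subset A,
\]
then $T_H^{(1)}=T_H^{(2)}$. Equivalently, the far-field patterns $u_H^\infty(\hat x,d)$ of the two scatterers agree for all $\hat x,d\in\Sp$. If $T_H^{(1)}$ is injective, the second illumination need not be complete.
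\end{theorem}

\begin{proof}
\textbf{Step 1: Determining $Z$.}
Let $P$ be the common matrix from Lemma \ref{data}, and put $X=Z^{(1)}-Z^{(2)}$. The same lemma gives $X^\top=-X$. By \eqref{bd}, $|X_{ij}|$ is therefore bounded both by $C\omega_i^Y\omega_j^J$ and by $C\omega_j^Y\omega_i^J$. Taking the geometric mean,
\[
|X_{ij}|\le C(s/t)^{(|i|+|j|)/2},
\]
so $X$ is a bounded operator on $\ell^2(\Z;\R)$.

For either configuration, take $h=\beta_i$ and $h'=\beta_{i'}$ in \eqref{iso}. By \eqref{W},
\begin{equation}\label{sym}
\sum_j\ip{\beta_i}{\alpha_j}\ip{\beta_j}{\beta_{i'}}=\sum_j\ip{\beta_i}{\beta_j}\ip{\alpha_j}{\beta_{i'}},\qquad\text{that is,}\qquad ZP=PZ^\top .
\end{equation}
The sums converge absolutely because $\sum\|\alpha_j\|\|\beta_j\|<\infty$. Subtracting the two identities gives $XP=-PX$. Hence $X$ commutes with $P^2$, and so with its nonnegative square root $P$. It follows that $PX=0$.

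Let $\xi$ be the $j$-th column of $X$. In both configurations, $\|\sum_i\xi_i\beta_i\|^2=\xi\cdot P\xi=0$. Thus
\[
\sum_i\xi_i^2=\sum_i\xi_iX_{ij}=\Big\langle\sum_i\xi_i\beta_i^{(1)},\alpha_j^{(1)}\Big\rangle-\Big\langle\sum_i\xi_i\beta_i^{(2)},\alpha_j^{(2)}\Big\rangle=0 .
\]
This proves $Z^{(1)}=Z^{(2)}$.

\textbf{Step 2: Determining $T_H$.}
Let $\cH_1$ and $\cH_2$ be the closed real spans of the vectors $\beta_j^{(1)}$ and $\beta_j^{(2)}$. Since their Gram matrices agree, $U\beta_j^{(1)}=\beta_j^{(2)}$ defines an isometry $U$ of $\cH_1$ onto $\cH_2$. We claim that
\begin{equation}\label{claim}
T_H^{(1)}f^{(1)}[h]=T_H^{(2)}f^{(1)}[h]\qquad\text{for all }h\in\cH .
\end{equation}

Suppose first that $h\in\cH_1$. The equality of $P$ and $Z$ gives
\[
\ip{\beta_j^{(1)}}h=\ip{\beta_j^{(2)}}{Uh},\qquad \ip{\alpha_j^{(1)}}h=\ip{\alpha_j^{(2)}}{Uh}.
\]
Hence $f^{(1)}[h]=f^{(2)}[Uh]$ and $\rho^{(1)}[h]=\rho^{(2)}[Uh]$. Now \eqref{claim} follows from \eqref{iso}.

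Suppose next that $h\perp\cH_1$, and put $g=f^{(1)}[h]$. Then $\rho^{(1)}[h]=0$, so $g=v^{(1)}[h]$ and $T_H^{(1)}g=0$. If $T_H^{(1)}$ is injective, then $g=0$ and \eqref{claim} holds. Otherwise the second illumination is complete. Given $h_2\in\cH$, write its orthogonal projection onto $\cH_2$ as $Uh_1$. By \eqref{W} and \eqref{iso},
\[
W(g,v^{(2)}[h_2])=\frac2\pi\sum_j\ip{\alpha_j^{(1)}}h\ip{\beta_j^{(1)}}{h_1}=W(v^{(1)}[h],v^{(1)}[h_1])=0 .
\]
Thus $W(g,v^{(2)}_l)=0$ for all $l$. By completeness, $W(g,f+T_H^{(2)}f)=0$ for all $f\in\cE$. Lemma \ref{max} gives $T_H^{(2)}g=0$.

This proves \eqref{claim}. Each $f_l^{(1)}$ is a linear combination of two fields $f^{(1)}[h]$, and the first illumination is complete. Hence $T_H^{(1)}=T_H^{(2)}$.
\end{proof}

Any uniqueness theorem for a class of lossless planar scatterers with far-field data now holds with one intensity image under complete illumination. For plate obstacles the far field is not quite enough. The conditions $u=\pa_\nu u=0$ and $\Delta u=\pa_\nu\Delta u=0$ give the same $u_H$ and opposite $u_M$. The last assertion of Lemma \ref{data} separates them.

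\begin{theorem}\label{obst}
Let $D_1,D_2$ be obstacles as in Section \ref{s2}, with boundary conditions $\mathscr B_1,\mathscr B_2$ from \eqref{bc}. Let each have its own complete illumination. If $\cI^{(1)}=\cI^{(2)}$ on a nonempty open set $\Omega\subset A$, then $D_1=D_2$ and $\mathscr B_1=\mathscr B_2$.
\end{theorem}

\begin{proof}
Let $G$ be the component of $B_R\setminus(\ov{D_1}\cup\ov{D_2})$ that contains $A$. Write $v^{(j)}(x;f)$ and $w^{(j)}(x;f)$ for the fields generated by $f$. By Theorem \ref{main}, Lemma \ref{data} and analyticity, the following identities hold on $\ov G\cap B_R$ for $f\in\cE$ and $\epsilon=\pm1$:
\begin{equation}\label{onG}
v^{(1)}(\cdot;f)=v^{(2)}(\cdot;f),\qquad\|\bw^{(1)}\|=\|\bw^{(2)}\|,\qquad\|\bw^{(1)}-\epsilon\bv^{(1)}\|=\|\bw^{(2)}-\epsilon\bv^{(2)}\| .
\end{equation}
Five of the conditions \eqref{bc} imply $w=\epsilon v$ on the boundary for some sign $\epsilon$. If $\mathscr B_1$ is one of these, then \eqref{onG} and the completeness of the second illumination give
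\begin{equation}\label{tr}
w^{(2)}(x;f)=\epsilon v^{(2)}(x;f)\qquad(x\in\pa G\cap\pa D_1,\ f\in\cE).
\end{equation}
The sixth condition is $\pa_\nu v=\pa_\nu w=0$. If this is $\mathscr B_1$, then $w^{(1)}\equiv0$, and so $w^{(2)}\equiv0$ for all $f$ by \eqref{onG} and completeness.

Suppose that $D_1\ne D_2$. Both exteriors are connected, so after exchanging the indices there is a point $x_0\in\pa G\cap\pa D_1$ with $x_0\notin\ov{D_2}$. Put $\nu_0=\nu(x_0)$. By \eqref{tr} or \eqref{onG}, one of the functionals
\[
f\mapsto(w^{(2)}-\epsilon v^{(2)})(x_0;f),\qquad f\mapsto\nu_0\cdot\nabla v^{(2)}(x_0;f)
\]
vanishes on $\cE$. The Runge theorem \cite{Lax} states that a solution of the Helmholtz equation near a compact set with connected complement is a uniform limit, on that set, of entire solutions. It provides entire solutions that tend to $0$ near $\ov{D_2}$ and to $e^{i\nu_0\cdot x}$ near $x_0$. Their fields scattered by $D_2$ tend to zero in $C^1$ near $x_0$. So both functionals have nonzero limits along this sequence, a contradiction. Hence $D_1=D_2=:D$.

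Now $w^{(1)}(\cdot;f)=w^{(2)}(\cdot;f)$ on $\pa D$, by \eqref{onG} and \eqref{tr} or because both vanish. The maximum principle extends this equality to the exterior. Thus the two configurations have the same total fields. We finish as in \cite[Theorem 3.4]{CX}. If $\mathscr B_1\ne\mathscr B_2$, then three of the four traces of $u(\cdot,d)$ vanish on $\pa D$. Hence $w=0$ on $\pa D$ or $\pa_\nu w=0$ on $\pa D$, and so $w\equiv0$. Then $v$ has zero Cauchy data on $\pa D$, and $v\equiv0$. This is impossible, since $|v(x,d)|\to1$ at infinity.
\end{proof}

For acoustic media the result is local: nothing has to be known outside $B_R$.

\begin{theorem}\label{med}
Let $n_1,n_2\in L^\infty(B_R)$ be real and equal to $1$ in $A$. For $j=1,2$, let $(u_l^{(j)})$ be solutions of $\Delta u+k^2n_ju=0$ in $B_R$. Assume that $\sum_l\|u_l^{(j)}\|^2_{L^2(B_R)}<\infty$ and that these solutions span a dense subspace of the space of all $L^2(B_R)$ solutions. If
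\[
\sum_l|u_l^{(1)}(x)|^2=\sum_l|u_l^{(2)}(x)|^2\qquad\text{on a nonempty open set }\Omega\subset A,
\]
then $n_1=n_2$ almost everywhere.
\end{theorem}

\begin{proof}
Let $\Phi$ be the radiating fundamental solution. The map
\[
u\mapsto f=u-k^2\int_{B_{R_0}}\Phi(\cdot,y)(n_j(y)-1)u(y)\,dy
\]
is an isomorphism from the $L^2(B_R)$ solutions onto $\cE$, by the unique solvability of the Lippmann--Schwinger equation \cite{CK}. So the $u_l^{(j)}$ are the total fields of a complete illumination, and Theorem \ref{main} gives $T_H^{(1)}=T_H^{(2)}$. Every $H^1(B_R)$ solution for one index therefore agrees in $A$ with an $H^1(B_R)$ solution for the other. Hence the two equations have the same set of Cauchy data on $\pa B_R$. On a smooth bounded planar domain, this set determines a potential in $L^p$, $p>2$ \cite{Buk,BIY}.
\end{proof}

For example, let $\mathcal G$ be the outgoing Green function of $-\Delta+V-k^2$, with $V$ real, bounded and compactly supported in $\R^2$. Then $\operatorname{Im}\mathcal G(x,x)=\frac1{8\pi}\int_{\Sp}|u(x,d)|^2ds(d)$. So the local density of states at one positive energy, on any open set outside a disk containing the support, determines $V$.

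\begin{remark}[Limits of Theorem \ref{main}]\label{sharp}
Examples (2)--(4) concern the abstract class of Definition \ref{scat}. We do not claim that they are realized by obstacles or media.

(1) \emph{Completeness cannot simply be dropped.} By \cite[Theorem 1.1]{WY2}, there are two different sound-soft obstacles with the same exterior field for one plane wave. They are also plate obstacles with $u=\Delta u=0$.

(2) \emph{The map $T_M$ is not determined.} Take $T_H=0$ and the illumination $f_l=J_{|l|}e_l$, $l\in\Z$. Let $T_Mf_l=0$ for $|l|\neq1$, and let
\[
u_1=J_1e_1+\tau K_1e_{-1},\qquad u_{-1}=J_1e_{-1}-\tau K_1e_1,\qquad\tau\in\R .
\]
The intensity is even in $\tau$.

(3) \emph{Losslessness cannot be dropped.} Replace $K_1$ by $Y_1$ in (2), and take $T_M=0$ and $\tau=\pm\frac12$. The incident parts of $u_{\pm1}$ are linearly independent. We obtain two different maps $T_H$ and complete illuminations with the same intensity.

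(4) \emph{The theorem is false in $\R^3$.} Choose real orthonormal spherical harmonics $S_1,\dots,S_4$ that are positive multiples of $\hat x_1$, $\hat x_2$, $\hat x_2\hat x_3$, $\hat x_1\hat x_3$. Then $S_1S_3=S_2S_4$. With the spherical Bessel functions $j_l,y_l$, take as total fields
\[
j_1S_1+\tau y_2S_3,\quad j_2S_3+\tau y_1S_1,\quad j_1S_2-\tau y_2S_4,\quad j_2S_4-\tau y_1S_2,
\]
and leave all other spherical waves unscattered. The matrix $\tau M$ that maps the $j$-coefficients to the $y$-coefficients is real and symmetric. So $I+i\tau M$ is invertible, and these fields define a lossless scatterer with a complete illumination. The part of the intensity that is odd in $\tau$ equals $2\tau(j_1y_2+j_2y_1)(S_1S_3-S_2S_4)=0$. For $\tau\ne0$, the values $\pm\tau$ give different far-field patterns.
\end{remark}

\section{Explicit formulas for phase retrieval}\label{s4}
\setcounter{equation}{0}

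In this section $k=1$. The proof of Lemma \ref{diag} obtains $P$ and $Q$ from the image by analytic continuation, a moment problem and linear recurrences. The remaining step is algebraic.

\begin{theorem}[Phased fields from $P$ and $Q$]\label{formula}
Let the scatterer be lossless. For an eigenvector $\xi\in\ell^2(\Z;\R)$ of $P$ with eigenvalue $p>0$, put
\[
\eta=Q\xi-(p+P)^{-1}PQ\xi,\qquad f_\xi=\sum_j(\eta_j+ip\xi_j)J_{|j|}e_j .
\]
Then $f_\xi\in\cE$ and
\[
T_Hf_\xi=-ip\sum_j\xi_jH^{(1)}_{|j|}e_j .
\]
If the illumination is complete, then $\ker T_H$ consists of those $\sum g_jJ_{|j|}e_j\in\cE$ with $\sum g_j\xi_j=0$ for all such $\xi$. In that case $\ker T_H$ and the fields $f_\xi$ span a dense subspace of $\cE$.
\end{theorem}

\begin{proof}
From $\xi=P\xi/p$ and \eqref{bd} we get $|\xi_j|\le C\omega_j^Y$. Hence all the matrix products converge absolutely, and $Z\xi$ and $PQ\xi$ lie in $\ell^2$. By \eqref{sym}, $Z$ solves the Lyapunov equation $ZP+PZ=PQ$. Therefore $(p+P)Z\xi=PQ\xi$, and $Z^\top\xi=Q\xi-Z\xi=\eta$. For $h_\xi=\sum\xi_i\beta_i$ we thus have $\ip{\alpha_j}{h_\xi}=\eta_j$ and $\ip{\beta_j}{h_\xi}=p\xi_j$. The first assertion now follows from \eqref{fh} and \eqref{iso}.

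The vectors $h_\xi$ span a dense subspace of the closed span of the $\beta_j$, and $T_Hf[h]=0$ when $h$ is orthogonal to that span. For a complete illumination this proves the density statement. Finally, by Lemma \ref{max} and completeness, $T_Hg=0$ holds exactly when $W(g,v[h])=\frac2\pi\sum g_j\ip{\beta_j}h$ vanishes for all $h$. It suffices to test $h=h_\xi$.
\end{proof}

For incoherent plane waves we can recover the illumination as well. Let $\check\mu$ be the image of $\mu$ under $d\mapsto-d$.

\begin{theorem}[Incoherent plane waves]\label{incoh}
For a reciprocal scatterer and a finite positive measure $\mu$, the intensity \eqref{mu} on a nonempty open set $\Omega\subset A$ determines the measure
\begin{equation}\label{F}
dF=u_H^\infty(\hat x,d)\,\big[ds(\hat x)\,d\mu(d)+d\check\mu(\hat x)\,ds(d)\big]\qquad\text{on }\Sp\times\Sp .
\end{equation}
Moreover, suppose that two such configurations have the same intensity on $\Omega$.
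\begin{itemize}
\item[(a)] If $\mu^{(1)}=\mu^{(2)}=\mu$, then the fields $u_H(\cdot,d)$ agree for all $d\in\operatorname{supp}\mu$. If this support is infinite, they agree for all $d\in\Sp$.
\item[(b)] If both scatterers are lossless and both measures have infinite support, then the far-field patterns agree, and $\mu^{(1)}=\mu^{(2)}$ outside the set $N=\{d:u_H^\infty(\cdot,d)\equiv0\}$. This set is finite unless $T_H=0$, and it is empty for the obstacles of Section \ref{s2}.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\hat x$ and $d$ have polar angles $\theta$ and $\varphi$. Write $u_H(x,d)=\sum_at_a(d)H_a^{(1)}(r)e^{ia\theta}$. Then
\[
t_a(d)=\kappa\,i^a\int_0^{2\pi}u_H^\infty(\hat x,d)e^{-ia\theta}\,d\theta,\qquad\kappa=e^{i\pi/4}/\sqrt{8\pi},
\]
and $t_a\to0$ uniformly as $|a|\to\infty$. By Parseval's identity in $L^2(\mu)$,
\[
\ip{\bv(x)}{\bv(y)}=\frac12\int\big(v(x,d)\ov{v(y,d)}+\ov{v(x,d)}v(y,d)\big)\,d\mu(d).
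\]
Express $J_a$ and $Y_a$ through $H_a^{(1)}$ and $H_a^{(2)}$. Let $O_{ab}$ be the coefficient of the term of this kernel with $H_a^{(1)}$ in $x$ and $H_b^{(1)}$ in $y$. In the notation of \eqref{ker}, $4O=c^{JJ}-c^{YY}-i(c^{JY}+c^{YJ})$.

The coefficient of $H_a^{(1)}e^{ia\theta}$ is $\frac12i^ae^{-ia\varphi}+t_a(d)$ in $v(\cdot,d)$, and it is $\frac12(-i)^ae^{-ia\varphi}$ in $\ov{v(\cdot,d)}$. Hence
\begin{equation}\label{O}
4O_{ab}=(-1)^ac_{a+b}+\Gamma_{ab},\qquad
\Gamma_{ab}=\int\big[t_a(-i)^be^{-ib\varphi}+t_b(-i)^ae^{-ia\varphi}\big]\,d\mu,
\end{equation}
where the constant $c_{a+b}$ depends only on $a+b$ and $\mu$. In the second term of $\Gamma_{ab}$, substitute $(\hat x,d)\mapsto(-d,-\hat x)$ and use reciprocity. This gives
\begin{equation}\label{Gam}
\Gamma_{ab}=\kappa\,i^{a-b}\iint e^{-ia\theta-ib\varphi}\,dF .
\end{equation}

Now let two configurations have the same intensity on $\Omega$, and apply Lemma \ref{diag}(a),(b) to \eqref{E}. On each line $a+b=n$, the sequence $(-1)^a(O^{(1)}_{ab}-O^{(2)}_{ab})$ is a polynomial in $a$. By \eqref{O}, so is $(-1)^a(\Gamma^{(1)}_{ab}-\Gamma^{(2)}_{ab})$. The latter tends to zero as $|a|\to\infty$, so it vanishes. By \eqref{Gam}, $F^{(1)}=F^{(2)}$.

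(a) The difference of the far-field patterns is continuous, so it vanishes on the support of the positive measure in brackets in \eqref{F}. This support contains $\Sp\times\operatorname{supp}\mu$. The claim follows from Rellich's lemma and analyticity in $d$.

(b) The far-field patterns agree by Theorem \ref{main}. We may assume $u_H^\infty\not\equiv0$. By analyticity, $u_H^\infty\ne0$ almost everywhere and $N$ is finite. Write $\mu^{(1)}-\mu^{(2)}=g\,ds+\sigma$ with $\sigma$ singular. Then $F^{(1)}-F^{(2)}$ is the sum of the three mutually singular measures
\[
u_H^\infty\,\big(g(d)+g(-\hat x)\big)\,ds\otimes ds,\qquad u_H^\infty\,ds\otimes\sigma,\qquad u_H^\infty\,\check\sigma\otimes ds,
\]
so each vanishes. The first gives $g(d)+g(-\hat x)=0$ almost everywhere, whence $g=0$. The second shows that $\sigma$ is carried by $N$.

Finally, suppose that $d\in N$ for an obstacle, so that $v=e^{ix\cdot d}$. Neither $v$ nor $\pa_\nu v$ vanishes identically on $\pa D$, so the third case of \eqref{bc} holds. Then
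\[
-\int_{\R^2\setminus D}(|\nabla w|^2+|w|^2)\,dx=\int_{\pa D}\ov w\,\pa_\nu w\,ds=i\epsilon\epsilon'\int_{\pa D}d\cdot\nu\,ds=0 .
\]
Thus $w=0$, which contradicts $|w|=|v|=1$ on $\pa D$.
\end{proof}

For a point mass $\mu$, part (a) is the planar case of the determination of $u_H$ in \cite[Theorem 3.1]{CX}. For obstacles and measures with infinite support, part (b) and Theorem \ref{obst} show that one image determines the whole triple $(D,\mathscr B,\mu)$.

\section{Conclusion}\label{s5}

In the plane, one intensity image at one frequency determines the full far-field pattern of a lossless reciprocal scatterer, provided the unknown illumination is complete. Neither a reference wave nor correlations between different points are needed. The image also determines a smooth plate obstacle with any of six boundary conditions, and a bounded real acoustic index. Three questions remain open here: quantitative stability, plates excited by nearby sources whose incident fields have an evanescent part, and three-dimensional media, for which Remark \ref{sharp}(4) shows that reciprocity and energy conservation alone do not suffice.

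\end{document}
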